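\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vf}{\varphi}
\newcommand{\oW}{\overline{W}}

\begin{document}
\title{\Large\bf Explicit Optimal Dividend Barriers under the\\ Sparre Andersen Model with Exponential Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the singular dividend problem for a Sparre Andersen surplus with exponential claims of mean $1/\mu$ and a continuous interclaim hazard rate. A barrier depending on the time $w$ since the last claim is known to be optimal. We compute this barrier when the interclaim times are new better than used (NBU), a class which contains all Erlang laws. On the infinite horizon it equals $\mu^{-1}\log^+(\kappa\Gamma(w)/c)$, where $c$ is the discount rate and $\Gamma$ is an explicit index of Gittins type. The value function is expressed through a scale function, and $\kappa$ is fixed by one monotone scalar equation. On a finite horizon, the barrier and the value function are explicit in terms of one function of time, the unique continuous solution of a scalar Volterra equation. Without the NBU property, we reduce the infinite horizon problem to an initial value problem in one variable and a monotone scalar equation. Finally, for NBU interclaim times and a positive safety loading, we find the limit as $c\downarrow0$ of the loss caused by the best horizontal barrier at large initial surplus. This limit is strictly positive unless the arrivals are Poisson.

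\medskip
\noindent{\bf Keywords:} Singular control, optimal dividend, renewal risk model, free boundary, Gittins index, scale function.

\smallskip
\noindent{\bf 2020 Mathematics Subject Classification:} 93E20, 91G05, 60K05, 45D05.
\end{abstract}

\section{Introduction}
De Finetti \cite{DF} proposed to value an insurance company by the largest expected discounted dividends that it can pay before ruin. For Poisson arrivals this problem is well understood. Gerber \cite{G} showed that a band strategy is optimal and obtained a single explicit barrier for exponential claims. Azcue and Muler \cite{AM} treated general claims by viscosity solutions. Avram, Palmowski and Pistorius \cite{APP} and Loeffen and Renaud \cite{LR} used scale functions to identify the optimal barrier for large classes of L\'evy processes.

In the model of Sparre Andersen \cite{A}, claims arrive according to a renewal process. The ruin probability for exponential claims is still explicit, but to our knowledge the dividend problem has had no comparable solution. Horizontal barriers were analysed by Li and Garrido \cite{LG} and by Albrecher, Claramunt and M\'armol \cite{ACM}. Albrecher and Hartinger \cite{AH} then found that such barriers can be beaten already for Erlang(2) interclaim times and exponential claims. Mishura and Schmidli \cite{MS} and Tian and Liu \cite{TL} obtained optimal phase-wise barriers, assuming that the company observes the phases of the interclaim time.

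When only the claims are observed, the state includes the \emph{age} $w$, that is, the time since the last claim. Bai, Ma and Xing \cite{BMX} and Bai and Ma \cite{BM} studied this problem with bounded dividend rates and investment. Tian, Bai and Guo \cite{TBG} characterized the value of the singular finite horizon problem as a constrained viscosity solution, and they left open the problem of finding the optimal strategy. The closest work to ours is that of Miao \cite{M}, who proved that for exponential claims some barrier depending on time and age is optimal. Miao also showed that this can fail for every other claim law with a continuous nondecreasing hazard rate. The barrier in \cite{M} is defined in terms of the unknown value function.

In this paper we determine that barrier. Let the claims be exponential with mean $1/\mu$, let $p$ be the premium rate and $c$ the discount rate, and let the interclaim law $F$ have tail $\bar F$ and continuous hazard rate $\lambda$. Define the index
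\begin{equation}\label{index}
\Gamma(w)=\sup_{s>0}\frac{\int_0^s e^{-(c+\mu p)r}\,\lambda(w+r)\bar F(w+r)\,dr}{\int_0^s e^{-cr}\,\bar F(w+r)\,dr}.
\end{equation}
Our results go beyond \cite{M,TBG} in four respects.
\begin{itemize}
\item If $F$ is NBU and the horizon is infinite, the optimal barrier is
\[
b(w)=\frac1\mu\log^+\frac{\kappa\,\Gamma(w)}{c}.
\]
The value function is given by quadratures and one-dimensional maximizations, and $\kappa$ by a monotone scalar equation (Theorem \ref{closed}). In particular, this solves the model of \cite{AH}.
\item If $F$ is NBU and the remaining time $t$ is finite, the solution is explicit in terms of one function $\kappa(t)$, which is characterized by a scalar Volterra equation (Theorem \ref{finite}). If $\lambda(v)e^{-\mu pv}$ is nonincreasing for $v\ge w$, then time and age separate: $b(t,w)=\mu^{-1}\log^+(\kappa(t)\lambda(w)/c)$. At such ages, doubling the hazard rate raises a positive barrier by $\log2$ mean claims, whatever the horizon and the discount rate.
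\item Without the NBU property, the infinite horizon problem reduces to one initial value problem and one monotone equation. The index formula still holds at all ages with $\Gamma(w)\ge\Gamma(0)$, and it gives two-sided bounds at the other ages (Theorem \ref{general}).
\item If $F$ is NBU and the safety loading is positive, the loss from the best horizontal barrier at large initial surplus has an explicit limit as $c\downarrow0$. The limit vanishes only for Poisson arrivals (Theorem \ref{loss}).
\end{itemize}

The proofs rest on two observations. Above the barrier for age zero, the marginal benefit of holding capital against the next claim is a pure exponential. The equation for this benefit can therefore be solved downward from $x=+\infty$, with one unknown amplitude. Below that barrier, the NBU property rules out dividends at every age, so the remaining equation is linear.

Several ingredients are borrowed. The link between singular control and optimal stopping is classical \cite{BE,KS}, and its form for the present problem is due to \cite{M}. The ratio \eqref{index} has the form of the index of Gittins \cite{Gi}. Our equation for the height of the barrier is analogous to the one for the dual model in \cite{BKY}.

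Section 2 sets up the model, and Section 3 gives a verification argument. Section 4 treats general interclaim times, and Section 5 contains the explicit solutions. Section 6 deals with horizontal barriers, and Section 7 lists what remains open.

\section{Model and Assumptions}
The interclaim times $T_i$ and the claim sizes $U_i$ form two independent i.i.d.\ sequences. The following assumption holds throughout.
\begin{assum}
(1) The constants $p,c,\mu$ are positive, and $\mathbb P(U_i>y)=e^{-\mu y}$.\\
(2) $\bar F(r)=\mathbb P(T_i>r)=\exp(-\int_0^r\lambda)$, where $\lambda:[0,\infty)\to[0,\infty)$ is continuous and $\int_0^\infty\lambda=\infty$.
\end{assum}
The law $F$ is \emph{NBU} if $\bar F(w+r)\le\bar F(w)\bar F(r)$ for all $w,r\ge0$. This holds whenever $\lambda$ is nondecreasing. We assume it only where stated.

Fix a remaining time $t\in[0,\infty]$, a surplus $x\ge0$ and an age $w\ge0$. The first claim time $\sigma_1$ has tail $\bar F(w+\cdot)/\bar F(w)$, and the later gaps $\sigma_{n+1}-\sigma_n$ have law $F$. Let $Q_r$ be the sum of the claims up to time $r$. A strategy is a nondecreasing left-continuous process $L$ with $L_0=0$, adapted to the filtration of $Q$. The surplus is $X_r=x+pr-Q_r-L_r$, and the ruin time $\tau$ is the first claim time at which $X<0$. The strategy is admissible if $L_{r+}\le x+pr-Q_r$ for $r<\tau$. The value function is
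\[
V(t,x,w)=\sup_L\E\int_{[0,t]\cap[0,\tau)}e^{-cr}\,dL_{r+}.
\]
For $t=T-s$ this is the problem of \cite{TBG}. We put $\infty-r=\infty$, and we omit the argument $t$ when $t=\infty$.

A \emph{plan} from $x$ is a function $z\ge0$ on $[0,t]$ (on $[0,\infty)$ if $t=\infty$) such that $z(0)\le x$ and $z(r)-pr$ is nonincreasing. It describes the retained surplus as long as no claim arrives. The \emph{barrier strategy} with barrier $b(t,w)\ge0$ follows the plan
\begin{equation}\label{plan}
z(r)=\min\Big\{x+pr,\ \inf_{0\le v\le r}\big[b(t-v,w+v)+p(r-v)\big]\Big\}.
\end{equation}
It restarts at age zero after each survived claim, and it pays out the surplus at a finite horizon.

We write $\log^+y=\log\max(y,1)$ and
\[
S_w(r)=e^{-cr}\frac{\bar F(w+r)}{\bar F(w)},\qquad S=S_0,\qquad \beta=\E e^{-cT_1},\qquad N=\frac pc-\frac1{\mu(1-\beta)}.
\]
Then $\int_0^\infty S\lambda=\beta$ and $c\int_0^\infty S=1-\beta$. The convex function
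\[
\psi(\theta)=\theta-\mu+\mu\,\E e^{-(c+p\theta)T_1}
\]
satisfies $\psi(0)<0<\psi(\mu)$. Its unique positive zero is denoted by $R$, so $0<R<\mu$.

\section{Basic Properties of the Value Function}
Apart from the monotonicity in $t$ and the NBU comparison, the results of this section are essentially those of \cite[Section 4]{M}. We prove them in the form that we need, which is a verification theorem for a given candidate.

Let $\TT$ be either a bounded interval $[0,T]$ or $\{\infty\}$. For a bounded continuous function $k$ on $\TT\times[0,\infty)$, define
\begin{align}
\cM[k](t,x,w)&=\max_{0\le s\le t}G(s),\qquad G(s)=\int_0^sS_w(r)\big[\lambda(w+r)k(t-r,x+pr)-c\big]dr,\label{M}\\
\cV[k](t,x,w)&=\int_0^x\big(1+\cM[k](t,y,w)\big)dy+p\int_0^tS_w(r)\big(1+\cM[k](t-r,0,w+r)\big)dr.\label{V}
\end{align}
The value $s=\infty$ is allowed when $t=\infty$. The part of the integral $G$ beyond $r$ is at most $(\|k\|_\infty+1)e^{-cr}$ in absolute value, so $\cM[k]$ is continuous. It is also nonnegative and monotone in $k$. Moreover,
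\begin{equation}\label{shift}
S_w(r)\,\cM[k](t-r,x+pr,w+r)=\max_{r\le s\le t}G(s)-G(r).
\end{equation}
Hence the smallest maximizer of $G$ is the first $r$ at which the left side of \eqref{shift} vanishes, or $\infty$ if there is no such $r$.

We call $k$ \emph{regular} if it is bounded and continuous and $k^+$ is nonincreasing in $x$ and nondecreasing in $t$.

\begin{lem}\label{mono}
Let $k$ be regular. Then $\cM[k]$ is nonincreasing in $x$ and nondecreasing in $t$, and
\[
\cM[k](t,x,w)\le k^+(t,x),\qquad \cM[k](t,x,0)\le\beta k^+(t,x).
\]
If $F$ is NBU, then also $\cM[k](t,x,w)\ge\cM[k](t,x,0)$.
\end{lem}
\begin{proof}
The function $r\mapsto k^+(t-r,x+pr)$ is nonincreasing, and the integrand of $G$ is negative once this function has reached zero. So $\cM[k]=\cM[k^+]$, which gives the monotonicity and the bounds. With $k^+$ in place of $k$ we have $G(s)=\E g(\sigma_1)$, where
\[
g(r)=e^{-cr}k^+(t-r,x+pr)\mathbf 1_{\{r\le s\}}-\big(1-e^{-c(r\wedge s)}\big)
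\]
is nonincreasing. The NBU property says that $\sigma_1$ is stochastically largest for $w=0$. This proves the last claim.
\end{proof}

For regular $k$ we put
\[
b_k(t,w)=\inf\{x\ge0:\cM[k](t,x,w)=0\}\in[0,\infty].
\]
Then $\cM[k]=0$ exactly when $x\ge b_k$. The function $b_k$ is lower semicontinuous and nondecreasing in $t$.

\begin{lem}\label{layers}
Let $k$ be regular. The maximum over plans from $x$ of
\[
P(z)=x+p\int_0^tS_w(r)dr+\int_0^tS_w(r)\int_0^{z(r)}\big[\lambda(w+r)k(t-r,y)-c\big]dy\,dr
\]
equals $\cV[k](t,x,w)$. It is attained by \eqref{plan} with $b=b_k$.
\end{lem}
\begin{proof}
For $-pt<\eta<x$, put $r_\eta=(-\eta/p)^+$ and $s_\eta=\inf\{r\ge r_\eta:z(r)\le\eta+pr\}\wedge t$. Since $z(r)-pr$ is nonincreasing, the substitution $y=\eta+pr$ turns the double integral into
\begin{equation}\label{cake}
\int_{-pt}^x\int_{r_\eta}^{s_\eta}S_w(r)\big[\lambda(w+r)k(t-r,\eta+pr)-c\big]dr\,d\eta .
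\end{equation}
The inner integral is at most $S_w(r_\eta)\cM[k](t-r_\eta,\eta^+,w+r_\eta)$. Integration in $\eta$ gives $P(z)\le\cV[k]$. For the plan \eqref{plan}, lower semicontinuity shows that $s_\eta$ is the first $r$ with $\eta+pr\ge b_k(t-r,w+r)$. By \eqref{shift} this time maximizes the inner integral, so equality holds.
\end{proof}

\begin{prop}\label{verif}
Suppose that $k$ is regular and that
\begin{align}
k_x(t,x)&=\mu\big(\cM[k](t,x,0)-k(t,x)\big),\label{ode}\\
k(t,0)&=\mu\,\cV[k](t,0,0)-1.\label{bc}
\end{align}
Then $V=\cV[k]$ for $t\in\TT$, and the barrier strategy $b_k$ is optimal from every state. Furthermore, the function $H(t,x)=\int_0^xV(t,x-y,0)\mu e^{-\mu y}dy$ satisfies
\begin{equation}\label{H}
1+k(t,x)=H_x(t,x)=\mu\big(V(t,x,0)-H(t,x)\big).
\end{equation}
\end{prop}
\begin{proof}
First define $H$ with $\cV[k]$ in place of $V$. Then $H_x=\mu(\cV[k](\cdot,\cdot,0)-H)$. So $\tilde k=H_x-1$ solves $\tilde k_x=\mu(\cM[k](\cdot,\cdot,0)-\tilde k)$ with the initial value in \eqref{bc}, and therefore $\tilde k=k$.

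Between two claims, a predictable process is a function of time and of the history at the earlier claim \cite{J}. Given that history, an admissible strategy therefore follows a plan $z$. We may assume that it pays out the surplus at a finite horizon. Put $\ell(r)=x+pr-z(r)$ and $\ell(0-)=0$. The expected discounted dividends before the next claim, plus the expected discounted value of $\cV[k]$ after that claim if it is survived, amount to
\[
\int_{[0,t]}S_w\,d\ell+S_w(t)z(t)+\int_0^tS_w(r)\lambda(w+r)H(t-r,z(r))\,dr .
\]
The middle term is absent if $t=\infty$. Since $S_w'=-(c+\lambda(w+\cdot))S_w$ and $H(t,z)=z+\int_0^zk(t,y)dy$, integration by parts shows that this sum is $P(z)$. Applying Lemma \ref{layers} $n$ times, we obtain
\[
\E\int_{[0,t]\cap[0,\tau\wedge\sigma_n)}e^{-cr}dL_{r+}
+\E\big[e^{-c\sigma_n}\cV[k](t-\sigma_n,X_{\sigma_n},0);\,\sigma_n<\tau,\ \sigma_n\le t\big]\le\cV[k](t,x,w),
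\]
with equality for the barrier strategy. The second term is nonnegative and at most a constant times $\E[e^{-c\sigma_n}(1+x+p\sigma_n)]$, which tends to zero. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{prop}\label{exist}
For $\TT=[0,T]$, the system \eqref{ode}--\eqref{bc} has a regular solution $k$ which is nondecreasing in $t$, and $b_k(T,0)<\infty$.
\end{prop}
\begin{proof}
Put $k_0=-1$ and
\[
k_{n+1}(t,x)=\big(\mu\cV[k_n](t,0,0)-1\big)e^{-\mu x}+\mu\int_0^xe^{-\mu(x-y)}\cM[k_n](t,y,0)\,dy .
\]
This recursion is monotone and $k_1\ge k_0$, so $k_n$ increases with $n$. Suppose that $k_n$ is regular. By Lemma \ref{mono}, $k_{n+1}$ is nondecreasing in $t$ and $\cM[k_n](\cdot,\cdot,0)\le k_{n+1}^+$. Hence $\partial_xk_{n+1}\le0$ wherever $k_{n+1}>0$, and $k_{n+1}$ is regular.

Let $\bar\lambda=\max_{[0,T]}\lambda$. For $t+w\le T$ and any bounded continuous $k,\tilde k$,
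\begin{equation}\label{lip}
\big|\cM[k]-\cM[\tilde k]\big|(t,x,w)\le\bar\lambda\int_0^t\|k(r,\cdot)-\tilde k(r,\cdot)\|_\infty\,dr .
\end{equation}
Picard's argument now shows that $k_n$ converges uniformly. The limit $k$ is regular, is nondecreasing in $t$, and solves the system. Where $k>0$ we have $k_x\le-\mu(1-\beta)k$. Thus $\bar\lambda k^+(T,x)\le c$ for large $x$, and $b_k(T,0)<\infty$.
\end{proof}

\section{The Infinite Horizon Problem with General Interclaim Times}
In this section $t=\infty$. The ratio in \eqref{index} extends continuously to $s\in[0,\infty]$, with the value $\lambda(w)$ at $s=0$. So $\Gamma$ is finite, positive and continuous. For $k(x)=\kappa e^{-\mu x}$, the definition of $\Gamma$ gives
\begin{equation}\label{zero}
\cM[k](x,w)=0\quad\Longleftrightarrow\quad\kappa e^{-\mu x}\,\Gamma(w)\le c .
\end{equation}
The value $\cM[k](x,w)$ involves $k$ only on $[x,\infty)$, so \eqref{M} also makes sense for functions on $\mathbb R$ which are bounded on each such half-line. Equation \eqref{ode} is then invariant under translations. We solve it once on the whole line, and afterwards translate the solution to satisfy \eqref{bc}. Put
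\[
\vf^\circ(x)=\frac{c}{\Gamma(0)}e^{-\mu x},\qquad x\in\mathbb R .
\]

\begin{lem}\label{profile}
There is a unique $\vf\in C^1(\mathbb R)$ such that
\begin{equation}\label{ivp}
\vf'=\mu\big(\cM[\vf](\cdot,0)-\vf\big)\ \text{ on }\mathbb R,\qquad \vf=\vf^\circ\ \text{ on }[0,\infty).
\end{equation}
It is positive, and $-\mu\vf\le\vf'<-R\vf$. The number $\gamma(w)=\min\{x\in\mathbb R:\cM[\vf](x,w)=0\}$ is finite and satisfies
\begin{align}
\gamma(w)&=\frac1\mu\log\frac{\Gamma(w)}{\Gamma(0)}&&\text{if }\Gamma(w)\ge\Gamma(0),\label{shape}\\
\frac1R\log\frac{\Gamma(w)}{\Gamma(0)}\le\gamma(w)&\le\frac1\mu\log\frac{\Gamma(w)}{\Gamma(0)}&&\text{if }\Gamma(w)<\Gamma(0).\label{bounds}
\end{align}
\end{lem}
\begin{proof}
By \eqref{zero}, $\vf^\circ$ solves the equation on $[0,\infty)$. Since
\[
\big|\cM[\vf_1]-\cM[\vf_2]\big|(x,0)\le\sup_{y\ge x}|\vf_1(y)-\vf_2(y)|,
\]
Picard iteration extends this solution uniquely to the left.

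Let $x_0$ be the infimum of those $x$ for which $\vf>0$ and $\vf'<-R\vf$ on $(x,\infty)$. Suppose that $x_0>-\infty$. Then $0<\vf(x_0+y)\le e^{-Ry}\vf(x_0)$ for $y\ge0$. Because $c>0$, it follows that
\[
\cM[\vf](x_0,0)<\int_0^\infty S(r)\lambda(r)\vf(x_0+pr)dr\le\vf(x_0)\,\E e^{-(c+pR)T_1}=(1-R/\mu)\vf(x_0).
\]
So $\vf'(x_0)<-R\vf(x_0)$, which by continuity contradicts the choice of $x_0$. The bound $\vf'\ge-\mu\vf$ holds because $\cM[\vf]\ge0$.

For $x\ge0$, \eqref{zero} shows that $\cM[\vf](x,w)=0$ if and only if $e^{-\mu x}\Gamma(w)\le\Gamma(0)$. For $x<0$, the bounds on $\vf'$ give
\[
e^{-Rx}\vf^\circ(pr)\le\vf(x+pr)\le e^{-\mu x}\vf^\circ(pr),\qquad r\ge0 .
\]
By \eqref{zero} again, $\cM[\vf](x,w)$ is then positive if $e^{-Rx}\Gamma(w)>\Gamma(0)$, and it is zero if $e^{-\mu x}\Gamma(w)\le\Gamma(0)$. This proves \eqref{shape} and \eqref{bounds}.
\end{proof}

Let $I(x)=\int_x^\infty\vf$. For $a\in\mathbb R$ put
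\begin{gather}
z_a(r)=\inf_{0\le v\le r}\big[(a+\gamma(v))^++p(r-v)\big],\nonumber\\
\Psi(a)=I(-a)+\frac1{1-\beta}\int_0^\infty S(r)\big[\lambda(r)I(z_a(r)-a)+cz_a(r)\big]dr .\label{Psi}
\end{gather}

\begin{thm}\label{general}
Let the horizon be infinite.
\begin{enumerate}
\item[(1)] If $N\le0$, the barrier $b\equiv0$ is optimal.
\item[(2)] The function $\Psi$ is continuous and strictly increasing from $0$ to $\infty$. If $N>0$, let $a$ be the root of $\Psi(a)=N$. Then the barrier
\[
b(w)=(a+\gamma(w))^+
\]
is optimal, where $\gamma$ satisfies \eqref{shape}--\eqref{bounds}. The value function is $V=\cV[\vf(\cdot-a)]$, and
\begin{equation}\label{V0}
V(x,0)=x+\int_{-a}^{x-a}\vf(y)\,dy+\frac{1+\vf(x-a)}\mu .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
(1) The function $k(x)=\mu(1-\beta)Ne^{-\mu x}$ is nonpositive, so it is regular and $\cM[k]=0$. It satisfies \eqref{ode}--\eqref{bc}, and Proposition \ref{verif} applies.

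(2) For any $a\in\mathbb R$, the function $k=\vf(\cdot-a)$ is regular and solves \eqref{ode}, and $b_k=(a+\gamma)^+$. Integrating \eqref{ode} gives $\int_0^\infty\cM[k](y,0)dy=I(-a)-k(0)/\mu$. Since $\gamma(0)=0$, for $x\ge a^+$ we get
\begin{equation}\label{top1}
\cV[k](x,0)-x=\cV[k](0,0)+I(-a)-k(0)/\mu .
\end{equation}
By Lemma \ref{layers}, the same quantity equals
\begin{equation}\label{top2}
\frac{p(1-\beta)}c+\beta I(-a)-C(a),\qquad C(a)=\min_z\int_0^\infty S\big[\lambda I(z-a)+cz\big]dr,
\end{equation}
and the minimum is attained at $z_a$. Here $z$ may range over all plans with any initial value, because \eqref{top1} does not depend on $x\ge a^+$. Thus $\Psi(a)=I(-a)+C(a)/(1-\beta)$. Comparing \eqref{top1} with \eqref{top2}, we find
\[
\cV[k](0,0)-\frac{1+k(0)}\mu=(1-\beta)\big(N-\Psi(a)\big).
\]
So \eqref{bc} is equivalent to $\Psi(a)=N$.

For each fixed plan, the integral in \eqref{top2} has a derivative in $a$ which lies in $[0,\beta\vf(-a)]$. Hence $C$ is continuous and nondecreasing. The plan $z=0$ shows that $0\le C(a)\le\beta I(-a)$. Since $I(-a)$ increases strictly from $0$ to $\infty$, so does $\Psi$. Proposition \ref{verif} now gives the optimality, and \eqref{V0} follows from \eqref{H}.
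\end{proof}

\section{The Explicit Solution for NBU Interclaim Times}
For a continuous function $\kappa$ on $\TT$, put $k_\kappa(t,x)=\kappa(t)e^{-\mu x}$ and
\begin{align}
d_\kappa(t,x)&=\sum_{n=0}^\infty\frac{(-1)^n\mu^{n+1}}{n!}\int_{[0,t]}e^{-cr}\int_0^\infty y^ne^{\mu y}\,\cM[k_\kappa](t-r,x+pr+y,0)\,dy\,F^{*n}(dr),\label{d}\\
V_\kappa(t,x,w)&=\cV[k_\kappa](t,x,w)-\int_0^tS_w(r)\lambda(w+r)\int_0^{x+pr}d_\kappa(t-r,y)\,dy\,dr.\label{Vk}
\end{align}
Here $F^{*0}$ is the unit mass at zero. The function $\cM[k_\kappa](t,x,0)$ is bounded, and it vanishes for all large $x$, uniformly in $t\in\TT$. This follows from \eqref{zero} if $t=\infty$, and from the boundedness of $\lambda$ on $[0,T]$ otherwise. So the series converges absolutely and uniformly.

The next lemma is the key step. It shows that the free boundary can be computed as if $k$ were a pure exponential.

\begin{lem}\label{linear}
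Let $F$ be NBU, and let $k$ be a regular solution of \eqref{ode} such that $\bar b=\sup_{t\in\TT}b_k(t,0)$ is finite. Put $\kappa(t)=e^{\mu\bar b}k(t,\bar b)$. Then $\cM[k]$ and $\cM[k_\kappa]$ have the same zero set, and
\[
k=k_\kappa-d_\kappa,\qquad\cV[k]=V_\kappa .
\]
\end{lem}
\begin{proof}
Put $d=k_\kappa-k$. Equation \eqref{ode} reads $(e^{\mu x}k)_x=\mu e^{\mu x}\cM[k](t,x,0)$, so
\begin{equation}\label{d1}
d(t,x)=\mu\int_0^\infty e^{\mu y}\,\cM[k](t,x+y,0)\,dy .
\end{equation}
Thus $d\ge0$, and $d=0$ on the set $\{x\ge b_k(t,0)\}$. Since $b_k(\cdot,0)$ is nondecreasing, a path $r\mapsto(t-r,x+pr)$ never leaves this set after entering it. Hence $\cM[k]=\cM[k_\kappa]$ there, at every age. If $x<b_k(t,0)$, then Lemma \ref{mono} gives
\begin{equation}\label{pos}
0<\cM[k](t,x,0)\le\cM[k](t,x,w)\le\cM[k_\kappa](t,x,w).
\end{equation}
So the two zero sets coincide.

Fix $(t,x,w)$ and let $r_0=\inf\{r:x+pr\ge b_k(t-r,0)\}$. Then $r_0$ is finite and $r_0\le t$, because $b_k(0,0)=0$ when the horizon is finite. By \eqref{pos} and \eqref{shift}, the maxima defining $\cM[k]$ and $\cM[k_\kappa]$ are both attained in $[r_0,t]$. On this interval the two functions being maximized differ by a constant. Therefore
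\begin{equation}\label{lin}
\cM[k](t,x,w)=\cM[k_\kappa](t,x,w)-\int_0^tS_w(r)\lambda(w+r)\,d(t-r,x+pr)\,dr .
\end{equation}

On the bounded measurable functions which vanish for $x\ge\bar b$, consider the commuting operators
\[
\mathcal Ag(t,x)=\mu\int_0^\infty e^{\mu y}g(t,x+y)dy,\qquad
\mathcal Ng(t,x)=\int_0^te^{-cr}g(t-r,x+pr)F(dr).
\]
They satisfy $\|\mathcal N\|\le1$ and $\|\mathcal A^n\|\le e^{\mu\bar b}(\mu\bar b)^n/n!$. Put $g=\cM[k_\kappa](\cdot,\cdot,0)$. Equations \eqref{d1} and \eqref{lin} give $d=\mathcal Ag-\mathcal A\mathcal Nd$. Hence $d=\sum_n(-1)^n\mathcal A^{n+1}\mathcal N^ng=d_\kappa$.

Finally, insert \eqref{lin} into \eqref{V} and use Fubini's theorem. The first term of \eqref{V} produces the part $pr<y<x+pr$ of the double integral in \eqref{Vk}. The second term produces the part $0<y<pr$. So $\cV[k]=V_\kappa$.
\end{proof}

For the infinite horizon we introduce two functions, for $y\ge0$ and $\theta\ge0$:
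\begin{align*}
W(y)&=\sum_{n=0}^\infty\frac{(-\mu)^n}{n!}\int_{[0,y/p]}e^{-cr}(y-pr)^ne^{\mu(y-pr)}F^{*n}(dr),\\
\Lambda(\theta)&=\max_{0\le s\le\infty}\int_0^sS(r)\big[\theta\lambda(r)e^{-\mu pr}-c\big]dr .
\end{align*}
Termwise integration gives $\int_0^\infty e^{-\theta y}W(y)dy=1/\psi(\theta)$ for large $\theta$. So $W$ is the scale function of the killed spectrally negative L\'evy process with Laplace exponent $\psi$. In that process the claims supply the drift and the premiums supply the jumps. We also put
\[
\zeta(r)=\min_{0\le v\le r}\Big[\frac1\mu\log\frac{\Gamma(v)}{\Gamma(0)}+p(r-v)\Big],\qquad
\bar\zeta=\frac{\int_0^\infty S(r)\zeta(r)\,dr}{\int_0^\infty S(r)\,dr}.
\]

\begin{thm}\label{closed}
Let $F$ be NBU, let the horizon be infinite, and let $N>0$. Then the barrier
\begin{equation}\label{bexp}
b(w)=\Big(a+\frac1\mu\log\frac{\Gamma(w)}{\Gamma(0)}\Big)^+
\end{equation}
is optimal, where $a$ is the root of $\Psi(a)=N$. The value function is as in Theorem \ref{general}, with
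\begin{equation}\label{phi}
\vf(x)=\vf^\circ(x)-\mu\int_x^0W(y-x)\,\Lambda(\vf^\circ(y))\,dy,\qquad x\le0 .
\end{equation}
We have $a>0$ if and only if $\mu(N-\bar\zeta)>1+c/\Gamma(0)$. In that case $a$ is the unique solution of
\begin{equation}\label{level}
a+\int_{-a}^\infty\vf(y)\,dy=N-\bar\zeta-\frac1\mu,
\end{equation}
and $V(a,0)=N-\bar\zeta$. In the opposite case, $\Psi(a)$ and $V$ involve only the exponential $\vf^\circ$.
\end{thm}
Put $\kappa_\infty=ce^{\mu a}/\Gamma(0)$ if $N>0$, and $\kappa_\infty=\mu(1-\beta)N$ if $N\le0$. In both cases the optimal barrier is $\mu^{-1}\log^+(\kappa_\infty\Gamma(w)/c)$, as stated in the introduction.
\begin{proof}
Lemma \ref{mono} and \eqref{zero} show that $\Gamma(w)\ge\Gamma(0)$ for all $w$. So \eqref{bexp} follows from Theorem \ref{general}, and $0\le\zeta(r)\le pr$.

Now let $a>0$ be arbitrary. Lemma \ref{linear} applies to $k=\vf(\cdot-a)$, for which $k_\kappa=\vf^\circ(\cdot-a)$ and $\cM[k_\kappa](x,0)=\Lambda(\vf^\circ(x-a))$. For $t=\infty$, formula \eqref{d} becomes
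\[
d_\kappa(x)=\mu\int_0^\infty W(y)\,\cM[k_\kappa](x+y,0)\,dy .
\]
This gives \eqref{phi} on $[-a,0]$, and hence on $(-\infty,0]$.

For $a\ge0$ we have $z_a=a+\zeta$. Let $a>0$ and $\theta\ge0$. For small $|\varepsilon|$, the map $y\mapsto y+\varepsilon e^{\theta y}$ is increasing on $(-\infty,0]$, so $z_a+\varepsilon e^{\theta(\zeta(r)-pr)}$ is again a plan. Since $z_a$ is a minimizer in \eqref{top2}, differentiation at $\varepsilon=0$ gives
\begin{equation}\label{iron}
\int_0^\infty S(r)\,e^{\theta(\zeta(r)-pr)}\big[\lambda(r)\vf^\circ(\zeta(r))-c\big]dr=0,\qquad\theta\ge0 .
\end{equation}
We have $I(\zeta)=\vf^\circ(\zeta)/\mu$. So \eqref{Psi} and \eqref{iron} with $\theta=0$ give
\[
\Psi(a)=I(-a)+\frac1\mu+a+\bar\zeta,\qquad a\ge0 .
\]
As $I(0)=c/(\mu\Gamma(0))$, this yields the criterion for $a>0$ and equation \eqref{level}. The value $V(a,0)$ then follows from \eqref{top1} and \eqref{bc}. If $a\le0$, then $\vf$ is evaluated only on $[0,\infty)$, where it equals $\vf^\circ$.
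\end{proof}

We turn to the finite horizon problem of \cite{TBG}.

\begin{thm}\label{finite}
Let $F$ be NBU and $T<\infty$. The scalar Volterra equation
\begin{equation}\label{volterra}
\kappa(t)=\mu V_\kappa(t,0,0)+d_\kappa(t,0)-1,\qquad0\le t\le T,
\end{equation}
has exactly one continuous solution. This solution is nondecreasing and does not depend on $T$, and $\kappa(t)\uparrow\kappa_\infty$ as $t\to\infty$. The value function is $V=V_\kappa$, and an optimal barrier is given for $t>0$ by
\begin{equation}\label{bt}
b(t,w)=\frac1\mu\log^+\sup_{0<s\le t}\frac{\int_0^sS_w(r)\lambda(w+r)\kappa(t-r)e^{-\mu pr}dr}{c\int_0^sS_w(r)\,dr}.
\end{equation}
If $\lambda(v)e^{-\mu pv}$ is nonincreasing for $v\ge w$, then
\begin{equation}\label{sep}
b(t,w)=\frac1\mu\log^+\frac{\kappa(t)\lambda(w)}c .
\end{equation}
\end{thm}
\begin{proof}
Apply Lemma \ref{linear} to the function $k$ of Proposition \ref{exist}. The resulting $\kappa$ is continuous and nondecreasing. By Proposition \ref{verif}, $V=\cV[k]=V_\kappa$ and the barrier $b_k$ is optimal. Condition \eqref{bc} becomes \eqref{volterra}. Since $\cM[k]$ and $\cM[k_\kappa]$ have the same zero set, $b_k$ is given by \eqref{bt}.

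The ratio in \eqref{bt} is a weighted average of $\lambda(w+r)\kappa(t-r)e^{-\mu pr}/c$. If $\kappa(t)>0$ and the extra condition holds, this function is largest at $r=0$, and letting $s\downarrow0$ gives \eqref{sep}. If $\kappa(t)\le0$, both sides of \eqref{sep} vanish.

Let $\kappa_1,\kappa_2$ be continuous solutions of \eqref{volterra}. The functions $\cM[k_{\kappa_i}](t,x,0)$ vanish for $x$ beyond a common constant. So \eqref{lip}, \eqref{d} and \eqref{Vk} give
\[
|\kappa_1(t)-\kappa_2(t)|\le\mathrm{const}\cdot\int_0^t|\kappa_1(r)-\kappa_2(r)|\,dr,\qquad t\le T .
\]
Gronwall's lemma yields $\kappa_1=\kappa_2$. In particular, $\kappa$ does not depend on $T$.

Finally, $V(t,\cdot,0)\uparrow V(\infty,\cdot,0)$ by monotone convergence. By \eqref{H} and the monotonicity of $k$ in $t$, we get $k(t,\cdot)\uparrow k(\infty,\cdot)$, where $k(\infty,\cdot)$ is the function in the proof of Theorem \ref{general}. Hence $b(t,0)\le b(\infty,0)$. At $x=b(\infty,0)$ we conclude that $\kappa(t)=e^{\mu x}k(t,x)\to e^{\mu x}k(\infty,x)=\kappa_\infty$.
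\end{proof}

\begin{exa}[Erlang(2) interclaim times]
This is the model of \cite{AH}, with $\lambda(w)=\nu^2w/(1+\nu w)$ for some $\nu>0$. The function $\lambda(w)e^{-\mu pw}$ increases up to
\[
w_1=\frac{\sqrt{1+4\nu/(\mu p)}-1}{2\nu}
\]
and then decreases to zero. With $\kappa(\infty)=\kappa_\infty$, the optimal barrier for every $t\in(0,\infty]$ is therefore
\[
b(t,w)=\frac1\mu\log^+\frac{\kappa(t)\,\nu^2w}{c\,(1+\nu w)},\qquad w\ge w_1 .
\]
For $w<w_1$, the average in \eqref{index} is largest where it crosses the function being averaged. Thus $\Gamma(w)=\lambda(w+s)e^{-\mu ps}$, where $s$ is the unique positive root of
\[
\int_0^s\nu^2(w+r)e^{-(\nu+c+\mu p)r}dr=\lambda(w+s)e^{-\mu ps}\int_0^s\big(1+\nu(w+r)\big)e^{-(\nu+c)r}dr .
\]
The cubic $\Pi(\theta)=(\theta-\mu)(\nu+c+p\theta)^2+\mu\nu^2$ alternates in sign at $-\infty$, $-(\nu+c)/p$, $0$ and $\mu$. So it has three distinct real roots $\theta_i$, and
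\[
W(y)=\sum_{i=1}^3\frac{(\nu+c+p\theta_i)^2}{\Pi'(\theta_i)}\,e^{\theta_iy}.
\]
\end{exa}

\begin{exa}[Gompertz and exponential interclaim times]
Let $\lambda(w)=\lambda_0e^{\delta w}$ with $0\le\delta\le\mu p$. Then $\Gamma=\lambda$ and $\zeta(r)=\delta r/\mu$. For every horizon, the optimal barrier is linear in the age, with slope $\delta/\mu$, wherever it is positive. For $\delta=0$ and $t=\infty$ we recover two classical facts for Poisson arrivals: the barrier is positive if and only if $\mu p\lambda_0>(\lambda_0+c)^2$, and in that case the value at the barrier is $(\mu p-\lambda_0-c)/(\mu c)$.
\end{exa}

\section{The Cost of a Horizontal Barrier}
In this section $t=\infty$. Let $J_h(x)$ be the expected discounted dividends of the constant barrier $h\ge0$, starting from surplus $x$ and age zero. We first note that the example of \cite{AH} is typical.

\begin{prop}
If $h>0$ and $J_h(h)=V(h,0)$, then $\lambda$ is constant.
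\end{prop}
\begin{proof}
Let $k$ be the function in the proof of Theorem \ref{general}. Since $J_h\le V(\cdot,0)$, the plan $z\equiv h$ satisfies $J_h(h)\le P(z)\le V(h,0)$. So for almost every $\eta<h$, the time $s_\eta=(h-\eta)/p>r_\eta$ maximizes the inner integral in \eqref{cake}. The first order condition gives $\lambda(r)k(h)=c$ for almost every $r>0$.
\end{proof}

The difference $V(x,0)-J_h(x)$ is constant for $x\ge\max(h,b(0))$. Denote this constant by $D_h$.

Suppose now that $F$ is NBU. Then $m=\E T_1$ is finite, and a random variable $Z$ with density $\bar F/m$ is stochastically smaller than $T_1$. Suppose also that the safety loading is positive, that is, $\rho=1/(\mu pm)<1$. Let $R_0,\Gamma_0,\zeta_0$ denote $R,\Gamma,\zeta$ computed with $c=0$, so that $R_0$ is the adjustment coefficient. Put
\[
\alpha=1-R_0/\mu=\E e^{-pR_0T_1},\qquad B=\E e^{R_0(\zeta_0(Z)-pZ)} .
\]
We note that $\E e^{-pR_0Z}=(1-\alpha)/(pR_0m)=\rho$.

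\begin{thm}\label{loss}
Let $F$ be NBU and $\mu pm>1$. Then
\[
\lim_{c\downarrow0}\ \inf_{h\ge0}D_h=\Delta:=\frac1{R_0}\Big(\log\frac B\alpha+\alpha-\rho\Big)-\E\zeta_0(Z).
\]
Moreover, $\Delta=0$ if $\lambda$ is constant, and $\Delta>0$ otherwise.
\end{thm}
\begin{proof}
All limits are taken as $c\downarrow0$. We have $R\to R_0$, $1-\beta\sim cm$ and $N\sim p(1-\rho)/c$. Since $m<\infty$, the ratio in \eqref{index} is jointly continuous in $s\in[0,\infty]$, $w\ge0$ and $c\ge0$. Hence $\Gamma\to\Gamma_0$ and $\zeta\to\zeta_0$ locally uniformly. The bound $0\le\zeta(r)\le pr$ then gives $\bar\zeta\to\E\zeta_0(Z)$. By Theorem \ref{closed}, $a>0$ for small $c$. Since $\vf\le\vf^\circ$, equation \eqref{level} shows that $a\to\infty$.

We write $*$ for convolution on $[0,\infty)$ and $\hat g$ for the Laplace transform of $g$. Put
\[
\oW(y)=\int_0^yW(v)\,dv,\qquad\Sigma(y)=\int_0^{y/p}S(r)\,dr .
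\]

\emph{Step 1: properties of $W$.} For bounded $g$, Laplace transforms show that the Volterra equation
\begin{equation}\label{K}
K'(y)=\mu K(y)-\mu\E\big[e^{-cT_1}K(y-pT_1);\,pT_1\le y\big]+\mu g(y)
\end{equation}
has the solution $K=K(0)W+\mu W*g$, which is unique on every interval $[0,h]$ given $K(0)$.

Next, $\psi(R+\theta)=\theta(1-\hat j(\theta))$, where $j(y)=\mu\E[e^{-(c+pR)T_1};pT_1>y]$ has mass $1-\psi'(R)<1$. Therefore
\[
e^{-Ry}W(y)=1+\sum_{n\ge1}\int_0^yj^{*n}(v)\,dv .
\]
This function is nondecreasing in $y$. As $c\downarrow0$, $j$ converges in $L^1$ to a function of mass less than one. So $e^{-Ry}W(y)$ is bounded uniformly for small $c$, and it has a positive limit as $c\downarrow0$ and $y\to\infty$ jointly. Consequently $\oW$ is convex, $\oW(y)\asymp e^{Ry}$ for $y\ge1$ uniformly for small $c$, and
\begin{equation}\label{ratio}
\frac{\oW(y-v)}{\oW(y)}\le e^{-Rv}\quad(0\le v\le y),\qquad
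\frac{\oW(y-v)}{\oW(y)}\to e^{-R_0v}\quad(c\downarrow0,\ y\to\infty),
\end{equation}
where the convergence is locally uniform in $v\in\mathbb R$.

\emph{Step 2: an exact formula for $D_h$.} Let $H_h(x)=\int_0^xJ_h(x-y)\mu e^{-\mu y}dy$ and $q(y)=p(1-\beta)/c-p\Sigma(y)$. Conditioning on the first claim gives
\[
J_h(h-y)=q(y)+\E\big[e^{-cT_1}H_h(h-(y-pT_1)^+)\big],\qquad0\le y\le h .
\]
Since $H_h'=\mu(J_h-H_h)$, the function $K(y)=H_h(h-y)-H_h(h)$ solves \eqref{K} with $K(0)=0$ and $g=(1-\beta)H_h(h)-q$. The condition $H_h(0)=0$ then yields
\[
H_h(h)=\frac{\mu\,(W*q)(h)}{1+\mu(1-\beta)\oW(h)} .
\]
From $\psi(\theta)=\theta-\mu\theta(c+p\theta)\hat\Sigma(\theta)$ we get $y=(\oW-\mu c\,\oW*\Sigma-\mu p\,W*\Sigma)(y)$. Hence
\[
\mu\,(W*q)(h)=\mu(1-\beta)N\,\oW(h)+h+\mu c\,(\oW*\Sigma)(h).
\]
We also have $J_h(h)=q(0)+\beta H_h(h)$ and $q(0)+\beta N=N+1/\mu$. Since $V(a,0)=N-\bar\zeta$, we arrive at
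\begin{equation}\label{Dh}
D_h=h-a-\bar\zeta-\frac1\mu+\beta\,\frac{N-h-\mu c\,(\oW*\Sigma)(h)}{1+\mu(1-\beta)\oW(h)} .
\end{equation}

\emph{Step 3: the size of $a$.} We have $\cM[\vf](x,w)>0$ for $x<0$ and all $w$. So \eqref{shift} gives
\[
\cM[\vf](-y,0)=\int_0^{y/p}S(r)\big[\lambda(r)\vf(pr-y)-c\big]dr+S(y/p)\,\cM[\vf](0,y/p).
\]
By \eqref{ivp}, $K(y)=\vf(-y)$ therefore solves \eqref{K} with
\[
g(y)=c\Sigma(y)-S(y/p)\,\cM[\vf](0,y/p).
\]
Here $g=O(c)$ uniformly in $y$. As in the proof of Lemma \ref{layers},
\[
S(y/p)\,\cM[\vf](0,y/p)=\int_0^\infty S(r)\big[\lambda(r)\vf^\circ(pr-y)-c\big]\mathbf 1_{\{0<pr-y<\zeta(r)\}}\,dr .
\]
The Laplace transform at $R$ of this function of $y$ is
\[
\int_0^\infty S\,e^{-pRr}\Big[\lambda\,\frac{\vf^\circ(0)-e^{R\zeta}\vf^\circ(\zeta)}{\mu-R}-c\,\frac{e^{R\zeta}-1}R\Big]dr .
\]
Now use $\int S\lambda e^{-pRr}dr=1-R/\mu$, $\int Se^{-pRr}dr=R\hat\Sigma(R)$, and \eqref{iron} with $\theta=R$. The result is
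\[
\vf(0)+\mu\hat g(R)=\frac{c\mu^2}{R(\mu-R)}\int_0^\infty S\,e^{R(\zeta-pr)}dr\sim\frac{c\mu mB}{\alpha R_0}.
\]
We have $I(-a)=I(0)+\vf(0)\oW(a)+\mu(\oW*g)(a)$ and $I(0)=O(c)$. So \eqref{ratio} gives $I(-a)\sim c\mu mB\,\oW(a)/(\alpha R_0)$. By \eqref{level}, $I(-a)\le N$, and hence $a=O(\log(1/c))$. Using \eqref{level} once more, we obtain
\begin{equation}\label{Wa}
N\sim\frac{c\mu mB}{\alpha R_0}\,\oW(a),\qquad\oW(a)\asymp c^{-2}.
\end{equation}

\emph{Step 4: the limit.} Write $h=a+u$. We have $\hat\Sigma(R)\to m\rho/R_0$. By \eqref{ratio}, \eqref{Dh} and \eqref{Wa}, locally uniformly in $u$,
\[
D_{a+u}\to\Delta(u):=u-\E\zeta_0(Z)-\frac1\mu+\frac{B}{\alpha R_0}e^{-R_0u}-\frac\rho{R_0}.
\]
The minimum of $\Delta(\cdot)$ is attained at $u^*=R_0^{-1}\log(B/\alpha)$, and it equals $\Delta$.

It remains to exclude large $|u|$. By \eqref{ratio}, $c\,(\oW*\Sigma)(h)\le(1-\beta)\oW(h)/R$, so the corresponding term of \eqref{Dh} is bounded. Let $u\ge0$. Convexity of $\oW$ gives $h/(c\oW(h))\le a/(c\oW(a))\to0$, and hence $D_h\ge u-O(1)$. Let $-a\le u\le0$. Then $N-h\ge N/2$ for small $c$, and $\oW(h)\le e^{Ru}\oW(a)$. Hence
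\[
D_h\ge-|u|-O(1)+C_1\min\{1/c,\ e^{R|u|}\}
\]
with a constant $C_1>0$. Here $|u|\le a=O(\log(1/c))$. In both cases $D_h>\Delta+1$ once $|u|$ is large enough and $c$ is small enough. This proves the limit formula.

\emph{Step 5: the sign of $\Delta$.} If $\lambda$ is constant, then $\zeta_0=0$ and $B=\rho=\alpha$, so $\Delta=0$. In general $B\ge\rho\ge\alpha$, because $\zeta_0\ge0$ and $Z$ is stochastically smaller than $T_1$. Thus $u^*\ge0$.

Put $\chi(y)=e^{-\mu y}/\Gamma_0(0)$. Dividing \eqref{iron} by $c$ and letting $c\downarrow0$ gives
\[
\E\big[e^{\theta(\zeta_0(Z)-pZ)}\big(\lambda(Z)\chi(\zeta_0(Z))-1\big)\big]=0,\qquad\theta\ge0 .
\]
We use this for $\theta=0$ and $\theta=R_0$, together with $\E\lambda(Z)=1/m$ and $\E[\lambda(Z)e^{-pR_0Z}]=\alpha/m$. Direct integration gives
\begin{align*}
\E\int_u^{\zeta_0(Z)}\big(\lambda(Z)\chi(y)-1\big)dy&=\frac{\chi(u)}{\mu m}-\frac1\mu+u-\E\zeta_0(Z),\\
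\E\int_u^{\zeta_0(Z)}e^{R_0(y-pZ-u)}\big(\lambda(Z)\chi(y)-1\big)dy&=\frac{\chi(u)}{\mu m}-\frac{B}{\alpha R_0}e^{-R_0u}+\frac\rho{R_0}.
\end{align*}
The difference of the two lines is $\Delta(u)$. Define
\[
G_\eta(s)=\int_0^s\bar F(r)\big[\lambda(r)\chi(\eta+pr)-1\big]dr,\qquad s_\eta=\inf\{r\ge0:\zeta_0(r)\le\eta+pr\}.
\]
For $u\ge0$, the substitution $y=\eta+pr$ turns that difference into
\[
\Delta(u)=\frac1m\int_{-\infty}^u\big(1-e^{R_0(\eta-u)}\big)\Big[G_\eta(s_\eta)-G_\eta\Big(\frac{u-\eta}p\Big)\Big]d\eta .
\]
The time $s_\eta$ is the first $r$ with $\chi(\eta+pr)\Gamma_0(r)\le1$, that is, with $\max_{s\ge r}G_\eta(s)=G_\eta(r)$. So $s_\eta$ maximizes $G_\eta$ on $[0,\infty]$, and the bracket is nonnegative. If $\Delta(u^*)=0$, then $(u^*-\eta)/p$ maximizes $G_\eta$ for almost every $\eta<u^*$. This forces $\lambda(r)\chi(u^*)=1$ for almost every $r>0$, so $\lambda$ is constant.
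\end{proof}

\section{Future work}
Our explicit formulas need the NBU property. If claims cluster, for instance when $\lambda$ is decreasing, the barrier can fall below its value at age zero. Theorem \ref{general} still applies on the infinite horizon, but \eqref{ivp} is then nonlinear and we do not know a closed form for its solution. We also have no analogue of \eqref{volterra} in that case. For claims which are mixtures of $n$ exponentials, we expect $n$ amplitudes to replace the single amplitude $\kappa$. Translation invariance would then remove only one of them, and the resulting system remains to be studied.

\end{document}
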